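# Bayesian Identifiability of Spectral Mixture GPLVMs: Two Outputs per View Suffice in Any Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-view Gaussian process latent variable model (MV-GPLVM) is meant to recover a latent structure behind several views, yet its data law is unchanged by any measure-preserving warping of the latent space. We show that the Gaussian process prior resolves this ambiguity, even when there are more latent than observed coordinates. Assume standard Gaussian latent variables, Gaussian noise and at least two outputs per view. Assume also that each view's kernel lies between two positive multiples of a spectral mixture kernel, as RBF and nondegenerate Next-Gen Spectral Mixture kernels do. Then there is a single set of decoders, of probability one under all such priors, within which the data law determines the latent dimension. Up to one orthogonal map, it also determines the decoder and the subspace seen by each view. The exact posterior is therefore consistent for prior-almost every truth. The proof recovers a curve of critical values from the characteristic function and shows, by a residue theorem, that this curve determines the decoder. No convergence rate is claimed.

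## 1 Introduction

An MV-GPLVM explains several views of an object by one latent vector and a Gaussian process (GP) decoder for each view [1–3]. Yang et al. [4] make the decoders more flexible with their Next-Gen Spectral Mixture (NG-SM) kernel. They test the model by drawing a decoder from a GP and comparing the learned representation with the true one. This test presumes that the data contain enough information to single out the true latent coordinates.

That presumption needs proof. If $\psi$ preserves the latent law, the decoders $G$ and $G\circ\psi$ generate the same data distribution [5]. Further observations do not supply further draws of the GP, since one decoder generates them all. When the latent dimension exceeds the number of outputs, there is not even a low-dimensional data manifold to study.

The standard identifiability theorems for nonlinear decoders assume a form of injectivity or let the number of outputs grow (Table 1). Kivva et al. [7] regard identifiability with more latent than observed coordinates as unlikely without stronger assumptions or a weaker notion of identifiability. We show that it holds in the Bayesian, almost-sure sense under a standard GP prior. Our contributions are:

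- We introduce the class of SM-equivalent kernels. It contains the RBF, spectral mixture (SM) and nondegenerate NG-SM kernels, and it is dense among continuous kernels on compact sets (Proposition 1).
- For these kernels and Gaussian noise, two outputs determine the latent dimension and the decoder up to an affine map, within a set of decoders of probability one. The latent density may be any unknown positive Schwartz function (Theorem 1).
- For standard Gaussian latent variables and at least two outputs per view, the views can also be aligned. This identifies their shared and private subspaces within a probability-one set, and gives posterior consistency for prior-almost every truth (Theorems 2 and 3).

**Table 1.** Identifiability results for nonlinear decoders. The first three rows concern every decoder in a deterministic class, whereas ours concerns almost every decoder.

| Decoder | Fixed number of outputs | No auxiliary variable | More latents than outputs | Reference |
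|---|---|---|---|---|
| Injective | ✓ | ✗ | ✗ | [6] |
| Piecewise affine, injective | ✓ | ✓ | ✗ | [7] |
| Invertible in each view | ✓ | ✓ | ✗ | [8, 9] |
| Random field, many outputs | ✗ | ✓ | ✗ | [10] |
| GP with SM-equivalent kernel | ✓ | ✓ | ✓ | **This work** |

## 2 Background

**Multi-View GPLVM.** Observations are independent copies of

$$
y=G(x)+e,\qquad G(x)=\big(G^1(B_1x),\dots,G^V(B_Vx)\big),\qquad x\sim\mathcal N(0,I_D),\quad e\sim\mathcal N(0,\Lambda). \tag{1}
$$

The noise is independent of $x$, and $\Lambda$ is any positive semidefinite matrix. Each $B_v\in\mathbb R^{D_v\times D}$, with $D_v\ge1$, has orthonormal rows, and $\bigcap_v\ker B_v=\{0\}$. All coordinates of the maps $G^v:\mathbb R^{D_v}\to\mathbb R^{M_v}$ are independent centered GPs, with kernel $k_v$ in view $v$.

Taking $B_v=I$ gives the exact MV-GPLVM underlying [4]. Coordinate projections give the shared and private latent spaces of [3], which [4] names as a future direction.

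**Spectral Mixture Kernels.** An SM kernel [11] is $k_0(x,x')=\int e^{i\omega\cdot(x-x')}p(\omega)\,d\omega$, where $p$ is an even, finite, positive combination of nonsingular Gaussian densities. The NG-SM kernel [4], which builds on [12, 13], is

$$
k(x,x')=\tfrac14\sum_q\alpha_q\operatorname{Re}\mathbb E_q\big[(e^{i\omega_1\cdot x}+e^{i\omega_2\cdot x})(e^{-i\omega_1\cdot x'}+e^{-i\omega_2\cdot x'})\big],
$$

where $\alpha_q>0$ and $(\omega_1,\omega_2)$ is Gaussian under $\mathbb E_q$. We call it *nondegenerate* if these Gaussian laws are nonsingular. In the parametrization of [4], this means positive variances and $|\rho_q|<1$.

**Identifiability.** Besides Table 1, Cui and Xu [14] obtain approximate identifiability that improves with the number of outputs. Pati et al. [15] prove posterior contraction for the data density of a GP latent variable model, which does not identify its decoder. Anderes and Chatterjee [16] recover a deformation from one realization of a Gaussian field observed at known locations. More sources than sensors can be handled in linear independent component analysis [17].

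Two classical ideas guide our proof. One is Chisini's conjecture that a generic algebraic cover of the plane is determined by its branch curve [18]. The other is the use of the Euler–Jacobi relation and Kronecker's interpolation formula to extend functions from a complete intersection [19]. We develop versions of these for random entire functions.

## 3 Methodology

In §3.1 we specify the kernels. We treat one view in §3.2 and the full model in §3.3.

### 3.1 SM-Equivalent Kernels

A continuous real kernel $k$ is **SM-equivalent** if $ck_0\preceq k\preceq Ck_0$ for an SM kernel $k_0$ and constants $c,C>0$. Here $\preceq$ is the positive semidefinite order. Stationarity is not required.

**Proposition 1.** *Every nondegenerate NG-SM kernel is SM-equivalent. On any compact set, every continuous real covariance kernel on $\mathbb R^D$ is a uniform limit of SM-equivalent kernels.*

*Proof.* See App. B.1. ∎

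The larger class is needed for the second statement. NG-SM kernels satisfy $k(x,x)\le k(0,0)$, so they are not dense, and we do not use the universality claim of [4].

### 3.2 Two Outputs Determine a View

App. B.2 defines the set of **regular** decoders by growth and nondegeneracy conditions. Regularity is a property of the function alone, so it can be used to compare decoders drawn from different priors.

**Theorem 1 (Two outputs suffice).** *Let $M\ge2$.*

*(a) For every $D\ge1$ and every SM-equivalent kernel on $\mathbb R^D$, a vector of $M$ independent centered GPs with that kernel is almost surely regular.*

*(b) Let $G:\mathbb R^D\to\mathbb R^M$ and $F:\mathbb R^{D'}\to\mathbb R^M$ be regular. Let $x$ and $z$ have everywhere positive Schwartz densities, and let $e,e'$ be centered Gaussian noises independent of them. If $G(x)+e$ and $F(z)+e'$ have the same law, then the noise covariances agree, $D'=D$, and*

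$$F\circ A=G$$

*for an invertible affine map $A$. If $x$ and $z$ are standard Gaussian, then $A$ is linear and orthogonal.*

*Proof.* See App. B.3 for (a) and App. E.1 for (b). ∎

For example, one distribution in the plane determines a typical decoder of a thousand latent variables, among all regular decoders in all dimensions. Some restriction on $F$ is necessary. Rotating two coordinates of $x$ by the angle $|x|^2$ preserves the Gaussian law and is not affine.

The proof has three stages.

1. **Critical values.** After the noise is removed, the characteristic function of $y_1+ty_2$ decays like $\tau^{-D/2}$. It oscillates at frequencies equal to the critical values of $G_1+tG_2$ (App. C).
2. **Matching.** As $t$ varies, the critical points trace a complex curve. Equal critical values give a holomorphic map from part of the curve of $G$ to the curve of $F$.
3. **Extension.** A residue theorem extends this map from one fiber of the curve to $\mathbb C^D$. Growth estimates force the extension to be affine and the decoders to agree (App. D).

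### 3.3 Aligning the Views and Posterior Consistency

App. B.2 also defines regularity for decoders of the form (1).

**Theorem 2 (Multi-view identifiability).** *Suppose $M_v\ge2$ for every view. If all $k_v$ are SM-equivalent, the decoder in (1) is almost surely regular. If two models $(D,G,\Lambda)$ and $(D',F,\Lambda')$ of the form (1), with the same division of outputs into views, have regular decoders and the same data law, then $D'=D$, $\Lambda'=\Lambda$, and $F\circ O=G$ for an orthogonal matrix $O$. This matrix carries the row space of each $B_v$ onto that of $B'_v$.*

*Proof.* See App. B.3 and App. E.2. ∎

Now place any prior on $D$, the $B_v$, the SM-equivalent kernels and $\Lambda$, measurably parametrized by a standard Borel space. Let $\Pi$ denote the resulting hierarchical prior.

**Theorem 3 (Posterior consistency).** *Suppose $M_v\ge2$ for every view. For $\Pi$-almost every true model $(D,G,\Lambda)$, almost surely, for all $\varepsilon,R>0$,*

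$$
\Pi\Big(D'=D,\ \ \|\Lambda'-\Lambda\|+\min_{O\in O(D)}\sup_{|x|\le R}|F(Ox)-G(x)|<\varepsilon\ \Big|\ y_1,\dots,y_N\Big)\longrightarrow1 .
$$

*Moreover, let $n$ be fixed and let $\varphi$ be a bounded measurable function of the latent Gram matrix $(x_i\cdot x_j)_{i,j\le n}$. Then, almost surely,*

$$
\mathbb E[\varphi\mid y_1,\dots,y_N]\longrightarrow\mathbb E[\varphi\mid D,G,\Lambda,y_1,\dots,y_n].
$$

*Proof.* See App. E.3. ∎

Individual latent points remain uncertain when the decoder is not injective or noise is present. The second limit says that this uncertainty becomes exactly that of an observer who knows the true decoder.

## 4 Conclusion

For SM-equivalent kernels, Gaussian latent variables and Gaussian noise, two outputs per view make the exact MV-GPLVM identifiable on a set of prior probability one. The latent dimension, the decoders and the shared and private subspaces are then determined up to a common orthogonal map. Since the kernel class is dense, this form of identifiability is compatible with approximating any continuous kernel on compact sets.

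## References

[1] N. Lawrence. Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *JMLR*, 2005.

[2] M. Titsias, N. Lawrence. Bayesian Gaussian process latent variable model. *AISTATS*, 2010.

[3] A. Damianou, C. H. Ek, M. Titsias, N. Lawrence. Manifold relevance determination. *ICML*, 2012.

[4] Z. Yang, Y. Li, Z. Lin, M. M. Zhang, P. M. Olmos. Multi-view oriented GPLVM: expressiveness and efficiency. *NeurIPS*, 2025. arXiv:2502.08253.

[5] A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks*, 1999.

[6] I. Khemakhem, D. Kingma, R. Monti, A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.

[7] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. arXiv:2206.10044.

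[8] L. Gresele, P. Rubenstein, A. Mehrjou, F. Locatello, B. Schölkopf. The incomplete Rosetta Stone problem. arXiv:1905.06642.

[9] Q. Lyu, X. Fu, W. Wang, S. Lu. Understanding latent correlation-based multiview learning and self-supervision. arXiv:2106.07115.

[10] N. Whiteley, A. Gray, P. Rubin-Delanchy. Statistical exploration of the manifold hypothesis. arXiv:2208.11665.

[11] A. Wilson, R. Adams. Gaussian process kernels for pattern discovery and extrapolation. *ICML*, 2013.

[12] S. Remes, M. Heinonen, S. Kaski. Non-stationary spectral kernels. *NeurIPS*, 2017.

[13] J.-F. Ton, S. Flaxman, D. Sejdinovic, S. Bhatt. Spatial mapping with Gaussian processes and nonstationary Fourier features. arXiv:1711.05615.

[14] C. Cui, G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

[15] D. Pati, A. Bhattacharya, D. Dunson. Posterior convergence rates in non-linear latent variable models. arXiv:1109.5000.

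[16] E. Anderes, S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.*, 2009.

[17] J. Eriksson, V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.*, 2004.

[18] V. S. Kulikov. On Chisini's conjecture. *Izv. Math.*, 1999.

[19] P. Griffiths. Variations on a theorem of Abel. *Invent. Math.*, 1976.

[20] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[21] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[22] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[23] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[24] S. Janson. *Gaussian Hilbert Spaces*. Cambridge, 1997.

[25] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, CNRS, 1949.

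# Appendices

## A Notation and Standard Tools

For $w\in\mathbb C^D$, the product $w\cdot w'$ is bilinear, $|w|$ is the Euclidean norm, and $\langle w\rangle=2+|w|$. We write $X\lesssim Y$ if $X\le C\langle w\rangle^CY$ at the point $w$ under discussion. **Thus $\lesssim$ hides polynomial factors.** Constants $c,C>0$ may change between lines. A set is Zariski dense if no nonzero polynomial vanishes on it.

The **envelope** of an SM kernel with spectral density $p=\sum_q\alpha_q\mathcal N(\mu_q,S_q)$ is the positive function $s$ given by

$$
s(w)^2=\int e^{2\omega\cdot\eta}p(\omega)\,d\omega=\sum_q\alpha_qe^{2\mu_q\cdot\eta+2\eta^\top S_q\eta},\qquad\eta=\operatorname{Im}w .
$$

Choose $\kappa>0$ with $S_q\succeq2\kappa I$ for all $q$. Then

$$
\log s-2\kappa|\operatorname{Im}w|^2\ \text{ is convex and even},\qquad|\nabla\log s|\le C\langle w\rangle. \tag{2}
$$

In particular, $s$ varies by a bounded factor on the ball of radius $1/\langle w\rangle$ about $w$.

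We use the following standard results.

- **Bulinskaya's lemma** [20]. Consider a locally Lipschitz random field from a locally compact subset of $\mathbb R^d$ to $\mathbb R^n$, with $n>d$. If its one-point densities are locally uniformly bounded, it almost surely has no zero.
- **Covering** [21]. A fixed real algebraic set of dimension $d$, intersected with a ball of radius $R$, is covered by $C(R/\delta)^d$ balls of radius $\delta\le R$.
- **Łojasiewicz's inequality** [22]. If two nonnegative continuous semialgebraic functions on a compact set have the same zeros, each dominates a constant times a power of the other.
- **Radó's theorem** [23]. A continuous function on a Riemann surface that is holomorphic off its zero set is holomorphic.
- **Gebelein's inequality** [24]. The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation in modulus.

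## B Kernels and Regular Decoders

### B.1 Proof of Proposition 1

For real $a_j$, put $h(\omega)=\sum_ja_je^{i\omega\cdot x_j}$ and $h_i=h(\omega_i)$. The quadratic form of the NG-SM kernel is $\frac14\sum_q\alpha_q\mathbb E_q|h_1+h_2|^2$. We compare it with $\sum_q\alpha_q\mathbb E_q(|h_1|^2+|h_2|^2)$, which is the form of an SM kernel. The upper bound is immediate.

Fix $q$, and let $m_i,V_i$ be the mean and variance of $h_i$. By Gebelein's inequality, for some $\rho<1$,

$$\mathbb E_q|h_1+h_2|^2\ge(1-\rho)(V_1+V_2)+|m_1+m_2|^2.$$

Integrate $|m_1-m_2|^2\le2|h-m_1|^2+2|h-m_2|^2$ against the minimum of the two marginal densities. This gives $|m_1-m_2|^2\le C(V_1+V_2)$, and the lower bound follows.

For density, Mercer's theorem approximates a continuous kernel on a ball by a finite sum $\sum_jh_j\otimes h_j$. We may take the $h_j$ in the reproducing kernel Hilbert space (RKHS) of an RBF kernel $k_0$, since that space is dense in the continuous functions on the ball. As $h_j\otimes h_j\preceq\|h_j\|^2k_0$, adding $\varepsilon k_0$ gives an SM-equivalent kernel. ∎

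### B.2 Definition of Regularity

An ordered pair $(g,g')$ of functions, possibly on different Euclidean spaces, is **unrelated** if the following never happens. There are affine maps $T\ne T'$, not both constant, and covariance matrices $W,W'$, possibly singular, such that

$$
\int g'\,d\mathcal N(T\zeta,W)=\int g'\,d\mathcal N(T'\zeta,W')\quad\text{for every real critical point }\zeta\text{ of }g. \tag{3}
$$

A **probe** of $G=(G_1,\dots,G_M)$ is a function $G_1+tG_m$ with $m\ge2$ and $t\in\mathbb Q\setminus\{0\}$.

The map $G:\mathbb R^D\to\mathbb R^M$ is **regular** if it extends to an entire map and the following conditions hold for some envelope $s$ and every $m\ge2$. Write $\mathbf G=(G_1,G_m)$ and $g_t=G_1+tG_m$.

- **(R1)** $|\partial^\alpha G|\lesssim s$ on $\mathbb C^D$ for each $\alpha$, and $|G(x)|^2\le C\log\langle x\rangle$ on $\mathbb R^D$.
- **(R2)** For each rational $t$ and almost every real $t$, we have $|\nabla g_t|+\sigma_{\min}(\nabla^2g_t)\gtrsim s$ on $\mathbb C^D$. For the same $t$, the real critical points of $g_t$ are Zariski dense and have distinct values, and its non-real critical points have non-real values.
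- **(R3)** For each non-real $t\in\mathbb Q+i\mathbb Q$, the critical points of $g_t$ in $\mathbb C^D$ have distinct values.
- **(R4)** If $\lambda\in\mathbb C^2$ and $u\in\mathbb C^D$ are unit vectors and $\nabla(\lambda\cdot\mathbf G)(w)=0$, then at $w$, uniformly in $\lambda$ and $u$,
$$|\mathbf G|\gtrsim s,\qquad|\nabla^2(\lambda\cdot\mathbf G)u|+|\partial_u\mathbf G|\gtrsim s.$$
- **(R5)** Distinct probes are unrelated.

A decoder of the form (1) is regular if every $G^v$ is regular and probes from different views are unrelated.

### B.3 Proof of Almost Sure Regularity

Let $ck_0\preceq k\preceq Ck_0$, and let $s$ be the envelope of $k_0$. The two kernels have the same real RKHS $\mathcal H$, with equivalent norms. Its elements have the form $h(w)=\int e^{i\omega\cdot w}\tilde h(\omega)\,d\omega$, with squared norm comparable to $\int|\tilde h|^2/p$. They are entire, satisfy $|h|\le C\|h\|s$, and vanish at infinity on $\mathbb R^D$.

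Write $G_m=\sum_j\xi_je_j$, with $(e_j)$ an orthonormal basis of $\mathcal H$ and the $\xi_j$ independent standard Gaussians. The variance of a real linear functional of $G_m$ is its squared norm on $\mathcal H$. Since $p>0$, no nonzero finite measure on $\mathbb R^D$ annihilates $\mathcal H$. Neither does a nonzero combination of derivatives at finitely many complex points.

**Step 1: (R1).** We have $\sum_j|e_j|^2\le Cs^2$. The series therefore converges almost surely in the space of entire functions with $\int|h|^2s^{-2}\langle w\rangle^{-2D-1}<\infty$. Cauchy estimates on balls of radius $1/\langle w\rangle$ give the first bound, with nonrandom exponents.

On real unit balls, the supremum of $|G_m|$ has uniformly bounded mean, and $G_m$ has uniformly bounded variance. Gaussian concentration and Borel–Cantelli give the second bound.

**Step 2: Jets avoid small varieties.** Let $X(w)$ be the vector of derivatives of $\mathbf G$ of order at most two, divided by $s(w)$.

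**Lemma 1.** *If $\mathcal V$ is a complex algebraic cone of codimension at least $D+1$ in the space of 2-jets, then almost surely $\operatorname{dist}(X(w),\mathcal V)\gtrsim1$ on $\mathbb C^D$.*

*Proof.* By Step 1 there is a nonrandom $a$ such that, almost surely for all large integers $r$, the map $X$ is bounded by $r^a$ and $r^a$-Lipschitz on $\{|w|\le r\}$.

*Real points.* Here $X$ is a real Gaussian vector with uniformly bounded density. The real points $\mathcal V_{\mathbb R}$ of $\mathcal V$ have real codimension at least $D+1$. By the covering bound,

$$\mathbb P\big(|X(x)|\le r^a,\ \operatorname{dist}(X(x),\mathcal V_{\mathbb R})\le2r^a\delta\big)\le r^C\delta^{D+1}.$$

A $\delta$-net of the real ball has $C(r/\delta)^D$ points. Take $\delta$ to be a sufficiently negative power of $r$. Borel–Cantelli gives $\operatorname{dist}(X,\mathcal V_{\mathbb R})\ge\delta$ on that ball for all large $r$.

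Łojasiewicz's inequality on the unit sphere of real jets turns this into $\operatorname{dist}(X,\mathcal V)\ge r^{-C}$. By Lipschitz continuity, such a bound persists for $|\operatorname{Im}w|\le r^{-b}$, with $b$ nonrandom.

*Other points.* Let $|w|\le r$ and $\eta=\operatorname{Im}w$, with $|\eta|\ge r^{-b}$. Consider

$$h(\zeta)=\frac{P(\zeta)}{s(w)}\int e^{i\omega\cdot(\zeta-\bar w)}p(\omega)\,d\omega,$$

where $P$ has degree at most five and is divisible by $((\zeta-\bar w)\cdot\eta)^3$. At $\zeta=w$ the integral equals $s(w)^2$, and its first two derivatives are at most $r^Cs(w)^2$. We can therefore make the 2-jet of $h/s(w)$ at $w$ equal any prescribed unit vector, using coefficients of $P$ of size at most $r^C$.

Multiplication by $P$ acts as $P(i\partial_\omega)$ on the spectral side, and $|\partial^\alpha p|\le C(1+|\omega|)^{|\alpha|}p$. Hence $\|h\|\le r^C$. The real function $h(\zeta)+\overline{h(\bar\zeta)}$ has the same 2-jet at $w$, because $h$ vanishes to third order at $\bar w$.

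Thus $X(w)$, viewed as a real Gaussian vector, has covariance at least $r^{-C}I$. Now $\mathcal V$ has real codimension at least $2D+2$, while a $\delta$-net has $C(r/\delta)^{2D}$ points. The same Borel–Cantelli argument completes the proof. ∎

Apply the lemma to three cones:

- $\{\nabla g_t=0,\ \det\nabla^2g_t=0\}$, for a fixed real $t$;
- $\{\mathbf G=0,\ \operatorname{rank}D\mathbf G\le1\}$;
- the union over $([\lambda],[u])\in\mathbb P^1\times\mathbb P^{D-1}$ of $\{\nabla(\lambda\cdot\mathbf G)=0,\ \nabla^2(\lambda\cdot\mathbf G)u=0,\ \partial_u\mathbf G=0\}$.

The first two have codimension $D+1$. The third is a compact $D$-dimensional algebraic family of subspaces of codimension $2D+1$, so its codimension is at least $D+1$. If a quantity bounded below in (R2) or (R4) is at most $\delta s$, then $X$ is within $C\delta$ of the corresponding cone. This proves those inequalities.

**Step 3: Critical values.** For a fixed real $t$, apply Bulinskaya's lemma to

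$$(\nabla g_t(x),\nabla g_t(x'),g_t(x)-g_t(x')),\quad x\ne x'\in\mathbb R^D,$$

and to $(\nabla g_t(w),\operatorname{Im}g_t(w))$ for $w\notin\mathbb R^D$. Each field has $2D+1$ nondegenerate real coordinates and $2D$ parameters.

For non-real $t$, use the first field with $x\ne x'\in\mathbb C^D$. It is nondegenerate over $\mathbb R$. Indeed, if a complex functional $\ell$ has $\operatorname{Var}\operatorname{Re}\ell(g_t)=0$, then both $\ell(h)$ and $t\ell(h)$ are imaginary for all $h\in\mathcal H$, so $\ell=0$. This proves (R3).

**Step 4: Zariski density.** Fix a real $t$ and a nonzero rational vector $a$. Set

$$Y_n=g_t(na)-\max_{|x-na|=1}g_t(x).$$

In law, $g_t$ is a positive multiple of a stationary GP with kernel $k_0$ plus an independent centered GP. The first has full support in the continuous functions on a ball. The second has uniformly bounded expected supremum on unit balls. Hence $\inf_n\mathbb P(Y_n\ge1)>0$.

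Since each $e_j$ vanishes at real infinity, $\limsup Y_n$ is a tail variable of the Gaussian coefficients. It is therefore at least one almost surely. So $g_t$ has local maxima arbitrarily far out within distance one of every rational ray. If a nonzero polynomial vanished at all of them, its leading homogeneous part would vanish on every rational ray, which is impossible.

Fubini's theorem now gives all of (R2).

**Step 5: Unrelated probes.** Let $g,g'$ be distinct probes, from the same view or from different views. Conditionally on $g$, the field $g'$ is a fixed function plus a centered GP with an SM-equivalent kernel.

Fix the parameters in (3), and put $\nu_\zeta=\mathcal N(T\zeta,W)-\mathcal N(T'\zeta,W')$. The real critical points with $T\zeta\ne T'\zeta$ are Zariski dense, so $T$ or $T'$ takes infinitely many values on them. Distinct Gaussian measures are linearly independent. Hence the $\nu_\zeta$ span an infinite-dimensional space.

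Let $n$ exceed the number of parameters $(T,T',W,W')$. For each of the countably many $n$-tuples of real critical points, the vector $(\int g'\,d\nu_{\zeta_i})_{i\le n}$ is locally Lipschitz in the parameters, by (R1) and the heat equation. By Bulinskaya's lemma, it has no zero on the relatively open set where it is nondegenerate. Every admissible parameter lies in one of these sets. This proves (R5) and the condition across views. ∎

## C Reading Critical Values from the Data

**Lemma 2.** *Let $G$ be regular, let $g=g_t$ satisfy (R2), and let $a$ be a Schwartz function. As $\tau\to+\infty$,*

$$
\Big(\frac\tau{2\pi}\Big)^{D/2}\int e^{i\tau g}a\,dx=\sum_{\zeta}\frac{a(\zeta)\,e^{i\pi\operatorname{sgn}\nabla^2g(\zeta)/4}}{|\det\nabla^2g(\zeta)|^{1/2}}\,e^{i\tau g(\zeta)}+o(1). \tag{4}
$$

*The sum is over the real critical points and converges absolutely.*

*Proof.* By (R1), (R2) and the inverse function theorem, the real critical points are polynomially separated. Also $|\nabla g|\gtrsim\min(1,d)$, where $d$ is the distance to them. The series therefore converges absolutely.

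For $\tau\ge1$, put $\rho=(1+\tau|\nabla g|^2)^{1/2}$. The operator $L=\rho^{-2}(1-i\nabla g\cdot\nabla)$ fixes $e^{i\tau g}$. Write it in terms of the derivatives $\tau^{-1/2}\partial$. Its coefficients, and all their derivatives of that kind, are $\lesssim\rho^{-1}$.

Let $(\chi_j)_{j\in\mathbb Z^D}$ be a partition of unity by translates of a smooth bump. Integrating by parts $D+1$ times gives

$$
\Big|\int e^{i\tau g}\chi_ja\Big|\le C\langle j\rangle^C\|\chi_ja\|_{C^{D+1}}\int_{\operatorname{supp}\chi_j}\rho^{-D-1}\le C\langle j\rangle^C\|\chi_ja\|_{C^{D+1}}\,\tau^{-D/2}.
$$

These bounds are summable in $j$. Apply the classical stationary phase formula to each piece and use dominated convergence. ∎

The critical values are distinct. Multiplying (4) by $e^{-i\tau\beta}$ and averaging over $\tau\in[1,R]$, with $R\to\infty$, recovers the coefficient at each frequency $\beta$. So the integral determines every term of the series.

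## D Rigidity of the Critical Curve

Fix a regular $G$, an index $m\ge2$ and a rational $t_0$. Put $g=G_1+t_0G_m$, and let $Z\subset\mathbb C^D$ be its critical set. By (R4),

$$\Sigma=\{(w,[\lambda])\in\mathbb C^D\times\mathbb P^1:\nabla(\lambda\cdot\mathbf G)(w)=0\}$$

is a closed smooth complex curve, possibly disconnected. We identify $Z$ with its fiber over $[1:t_0]$. Define

$$b=e^{\kappa w\cdot w}\nabla g,\qquad J=\det Db,\qquad\Psi=\log s+\kappa\operatorname{Re}(w\cdot w).$$

By (2), $\Psi-\kappa|w|^2$ is convex and bounded below. Hence there are complex linear forms $\ell_w$, of norm at most $C\langle w\rangle$, with

$$\Psi(w+u)\ge\Psi(w)+\operatorname{Re}\ell_w(u)+\kappa|u|^2. \tag{5}$$

Conditions (R1) and (R2), with the inverse function theorem on balls of radius $\langle w\rangle^{-C}$, give

$$
|b|+|Db|\lesssim e^\Psi,\qquad|b|\gtrsim e^\Psi\min(1,\operatorname{dist}(w,Z)),\qquad|J|\gtrsim e^{D\Psi}\ \text{ on }Z. \tag{6}
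$$

They also show that $Z$ has at most $R^C$ points in the ball of radius $R\ge2$.

### D.1 A Residue Theorem

**Lemma 3.** *If $K$ is holomorphic on $\Sigma$ and $|K|\le Ce^{D\Psi-c|w|^2}$, then $\sum_{\zeta\in Z}K(\zeta)/J(\zeta)=0$.*

*Proof.* Use the coordinate $t$ on $\mathbb P^1$ in which $\Sigma$ is given by $\nabla(g+tG_m)=0$. For $|t|\le2$, condition (R4) shows that the matrix $[\nabla^2(g+tG_m),\nabla G_m]$ has least singular value $\gtrsim s$ on $\Sigma$. Its signed maximal minors form a tangent field of length $\gtrsim s^D$, with $t$-component $\det\nabla^2(g+tG_m)$.

Let $\Omega$ be the holomorphic 1-form equal to one on this field, that is, the Poincaré residue. Then $|\Omega|\lesssim s^{-D}$ for $|t|\le2$. The same construction for $t'g+G_m$, with $t'=1/t$, gives a form $\Omega'$ with the same bound for $|t'|\le2$. The two are related by $\Omega=-t'^{\,D-2}\Omega'$. Therefore

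$$\Theta=Ke^{-D\kappa w\cdot w}\,\Omega/t$$

is holomorphic at $t=\infty$. Its only poles are on $Z$. They are simple, with residues $K/J$. Moreover $|\Theta|\lesssim e^{-c|w|^2}\max(1,|t|^{-1})$.

We claim that

$$\int_{\Sigma\cap\{|w|\le R\}}\max(1,|t|^{-1})\,d\mathrm{Area}\le R^C. \tag{7}$$

By the implicit function theorem, $\Sigma$ is a single graph of bounded slope within distance $R^{-C}$ of each of its points in this region. Its area is thus at most $R^C$. This handles the part where $|t|\ge R^{-C_1}$, for any fixed $C_1$.

If $C_1$ is large and $|t|<R^{-C_1}$, then $\nabla g=-t\nabla G_m$ is small enough for (R2) to give $\sigma_{\min}(\nabla^2(g+tG_m))\ge R^{-C}s$. Each such fiber has at most $R^C$ points, and $|dw/dt|\le R^C$ at them. Since $|t|^{-1}$ is integrable on the unit disc, (7) follows.

Let $\chi_R(w)$ be a smooth cutoff with bounded gradient, equal to one for $|w|\le R$ and zero for $|w|\ge R+1$. Stokes' theorem gives

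$$2\pi\Big|\sum_{\zeta\in Z}\chi_R(\zeta)\frac{K(\zeta)}{J(\zeta)}\Big|=\Big|\int_\Sigma d\chi_R\wedge\Theta\Big|\le R^Ce^{-cR^2}.$$

The full sum converges absolutely by (6). Let $R\to\infty$. ∎

### D.2 Uniqueness and Extension

**Lemma 4.** *Let $n\in\{1,2\}$. An entire function $\phi$ that vanishes to order at least $n$ on $Z$ and satisfies $|\phi|\le Ce^{n\Psi-c|w|^2}$ is zero.*

*Proof.* Taylor's formula and Cauchy estimates give

$$|\phi|\le Ce^{n\Psi-c|w|^2+C|w|}\min(1,\operatorname{dist}(w,Z))^n.$$

By (6), $|\phi|/|b|^n\to0$ at infinity.

Fix $w\notin Z$, and apply a constant unitary matrix to $b$ so that $b_2(w)=\dots=b_D(w)=0$. Every irreducible component of $Y=\{b_2=\dots=b_D=0\}$ has positive dimension and is noncompact. Near each point of $Z$, the set $Y$ is a smooth curve with coordinate $b_1$. Thus $\phi/b_1^n$ is holomorphic on $Y$ and tends to zero at infinity. The maximum principle gives $\phi(w)=0$. ∎

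**Lemma 5.** *Let $0<\varepsilon\le\kappa/4$, and let $h$ be holomorphic on $\Sigma$ with $|h|\le Ce^{\varepsilon|w|^2}$. There is an entire function $\hat h$, equal to $h$ on $Z$, such that*

$$|\hat h(w)|\lesssim\sum_{\zeta\in Z}\langle\zeta\rangle^C|h(\zeta)|\,e^{-\kappa|\zeta-w|^2}. \tag{8}$$

*In particular, $|\hat h|\le Ce^{3\varepsilon|w|^2}$.*

*Proof.* **Step 1: Interpolation.** Put $u=\zeta-w$, and let $\iota$ denote contraction with $u$. Define covectors

$$H_i=\int_0^1(db_i)(w+\theta u)\,d\theta,\qquad\text{so that}\quad\iota H_i=b_i(\zeta)-b_i(w).$$

Let $H$ be the matrix with these rows. Put $\Delta(w,\zeta)=\det H$ and

$$\hat h(w)=\sum_{\zeta\in Z}h(\zeta)\frac{\Delta(w,\zeta)}{J(\zeta)}. \tag{9}$$

For $\zeta\in Z$, Cramer's rule gives $\Delta\,u=-\operatorname{adj}(H)\,b(w)$. For $w$ in a compact set, convexity of $\Psi$ gives $|H|\le C\langle\zeta\rangle^Ce^{\Psi(\zeta)}$. Apart from finitely many, the terms of (9) are then at most $C\langle\zeta\rangle^Ce^{\varepsilon|\zeta|^2-\Psi(\zeta)}$. So $\hat h$ is entire.

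If $w,\zeta\in Z$, then $\Delta=J$ when $\zeta=w$, and $Hu=0$ otherwise. Hence $\hat h=h$ on $Z$.

**Step 2: A localized determinant.** Fix $w\notin Z$. Put $E(\zeta)=e^{\ell_w(u)}$ and

$$H'_i=E(\zeta)\int_0^1d(b_i/E)(w+\theta u)\,d\theta,\qquad\text{so that}\quad\iota H'_i=b_i(\zeta)-E(\zeta)b_i(w).$$

The convex function $\theta\mapsto\Psi(w+\theta u)-\theta\operatorname{Re}\ell_w(u)$ is nondecreasing on $[0,1]$, by (5). Therefore $|H'_i|\le(\langle w\rangle\langle\zeta\rangle)^Ce^{\Psi(\zeta)}$, with $C$ independent of $w$.

Let $\Delta'=\det H'$. For $|u|\ge1$, use Cramer's rule together with (5) and (6). For $|u|<1$, bound the determinant directly. In both cases,

$$|\Delta'/J|\le(\langle w\rangle\langle\zeta\rangle)^Ce^{-\kappa|u|^2}\qquad(\zeta\in Z).$$

It remains to show that replacing $\Delta$ by $\Delta'$ does not change (9).

**Step 3: The two sums agree.** Keep $w$ fixed. Say that an entire form in $\zeta$ has *weight $j$* if it is bounded by $Ce^{j\Psi+C|\zeta|}$, where constants may now depend on $w$. Differentiation preserves weight, and so does averaging along segments from $w$. The rows $H_i,H'_i$ have weight one.

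We show that $\Delta-\Delta'$ agrees on $Z$ with an entire function $\phi$ of weight $D-1$. Lemma 3, applied to $K=h\phi$, then shows that the sums agree.

A constant unitary change of $b$ multiplies both determinants by the same constant. We may therefore assume $b_2(w)=\dots=b_D(w)=0$. On $Z$, all rows with index $i\ge2$ then annihilate $u\ne0$. Replace the rows one at a time.

*The first row.* Set $\gamma=b_1(w)\int_0^1(dE)(w+\theta u)\,d\theta$, which has weight zero. Then $\iota(H_1-H'_1-\gamma)=0$. Any $D$ covectors annihilating $u$ have zero wedge product. So the change in the determinant on $Z$ is $\gamma\wedge H_2\wedge\dots\wedge H_D$, which has weight $D-1$.

*A row with $i\ge2$.* The form $\alpha=H_i-H'_i$ satisfies $\iota\alpha=0$ everywhere. The Poincaré homotopy formula gives $\alpha=\iota\beta$, where

$$\beta=\int_0^1\theta\,(d\alpha)(w+\theta u)\,d\theta$$

is a 2-form of weight one. Let $\Xi$ be the wedge product of the current rows other than $1$ and $i$. The form $H'_1\wedge\beta\wedge\Xi$ has degree $D+1$ and so vanishes. Contracting it with $u$ gives, on $Z$,

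$$H'_1\wedge\alpha\wedge\Xi=(\iota H'_1)\,\beta\wedge\Xi=-E\,b_1(w)\,\beta\wedge\Xi.$$

The right side has weight $D-1$.

This proves (8) off $Z$, and continuity extends it to $Z$. The last assertion follows from $|\zeta|^2\le2|w|^2+2|\zeta-w|^2$. ∎

If $h$ is itself an entire function of $w$ satisfying the hypothesis, Lemma 4 gives $\hat h=h$. Taking $h=1$ in (8) yields

$$\operatorname{dist}(w,Z)=O\big(\sqrt{\log\langle w\rangle}\big). \tag{10}$$

### D.3 One Arc of Critical Values Determines a Probe

**Proposition 2.** *Let $F,G$ be regular decoders on $\mathbb R^D$. Suppose $x(t)$ and $z(t)$ are real-analytic branches of nondegenerate real critical points of $G_1+tG_m$ and $F_1+tF_m$, with equal critical values on an open interval $I$. Then for every rational $t_0\in I$ there is an invertible real affine map $A$ such that*

$$(F_1+t_0F_m)\circ A=G_1+t_0G_m.$$

*Proof.* Write $f=F_1+t_0F_m$ and $\mathbf F=(F_1,F_m)$. Let $\Sigma_F$ and $s_F$ be the curve and envelope of $F$.

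**Step 1: Continue the correspondence.** Differentiating the equality of critical values gives $G_m(x(t))=F_m(z(t))$. Hence $\mathbf G(x(t))=\mathbf F(z(t))$, also for nearby complex $t$.

Let $\Gamma$ be the irreducible component containing this arc of the analytic set

$$\{((w,[\lambda]),(z,[\lambda]))\in\Sigma\times\Sigma_F:\mathbf G(w)=\mathbf F(z)\}.$$

It is a curve, and its projection to $\Sigma$ is nonconstant and hence open. The image $U$ is connected, and $[\lambda]$ is nonconstant on it.

The projection is injective. Otherwise, by openness, all points in a nonempty open subset of $U$ would have two preimages. One of these points has $[\lambda]=[1:t]$ with $t\in\mathbb Q+i\mathbb Q$ non-real, contradicting (R3) for $F$.

Thus $\Gamma$ is the graph of a continuous map $z:U\to\mathbb C^D$, which is holomorphic by removal of singularities. The set $U$ meets $Z$. Since $\Gamma$ is closed, $|z|\to\infty$ at every boundary point of $U$ in $\Sigma$.

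**Step 2: The correspondence is affine on $Z$.** By (R4) for $F$ and (R1) for $G$,

$$s_F(z)\le C\langle z\rangle^C\langle w\rangle^Cs(w)\quad\text{on }U. \tag{11}$$

By (2), this gives $|\operatorname{Im}z|^2\le C\langle w\rangle^2+C\log\langle z\rangle$. Hence, for some $C_0$,

$$\operatorname{Re}(z\cdot z)=|z|^2-2|\operatorname{Im}z|^2\ge\tfrac12|z|^2-C_0(1+|w|^2). \tag{12}$$

Put $\varepsilon=\kappa/(4C_0)$ and $h_n=e^{-\varepsilon z\cdot z/n}$ for $n\ge1$. Extend $h_n$ and $z_jh_n$ by zero outside $U$. By (12), they are continuous on $\Sigma$ and bounded by $C_ne^{\kappa|w|^2/(4n)}$. By Radó's theorem they are holomorphic, so Lemma 5 applies.

The entire functions $(\hat h_n)^n$ and $\hat h_1$ agree on $Z$ and are $O(e^{3\kappa|w|^2/4})$. Lemma 4 shows that they are equal. Since $U$ meets $Z$, the function $\hat h_1$ is not identically zero. It has entire $n$th roots for every $n$, so it has no zeros. Consequently $Z\subset U$, and the growth bound gives $\hat h_1=e^q$ with $q$ a polynomial of degree at most two.

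Taking moduli on $Z$ gives $\operatorname{Re}(z\cdot z)=O(\langle\zeta\rangle^2)$. By (12),

$$|z(\zeta)|\le C\langle\zeta\rangle\qquad(\zeta\in Z). \tag{13}$$

Set $A_j=\widehat{z_jh_n}/\hat h_n$. This entire function equals $z_j$ on $Z$. It is bounded by $C_ne^{C|w|^2/n}$, with $C$ independent of $n$. For large $n$ we may apply (8) to $A_j$ itself. With (13), this shows that $A_j$ is a polynomial.

By (10), a polynomial that is $O(\langle\zeta\rangle)$ on $Z$ has degree at most one: test it near a ray on which its leading part is nonzero. Thus $A=(A_j)$ is complex affine.

**Step 3: The functions agree.** For $\zeta\in Z$, the point $A\zeta$ is critical for $f$ and has value $g(\zeta)$. Therefore

$$\phi=e^{\kappa w\cdot w}(f\circ A-g)$$

vanishes to second order on $Z$. Use (11) on $Z$, the density estimate (10) and the gradient bound (2). They give

$$s_F(Aw)\le Cs(w)e^{o(|w|^2)}\quad\text{on }\mathbb C^D.$$

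Hence $|\phi|\le Ce^{\Psi+o(|w|^2)}\le Ce^{2\Psi-c|w|^2}$. Lemma 4 with $n=2$ gives $f\circ A=g$.

If $\zeta\in Z$ is real, then $f(A\zeta)$ is real, so $A\zeta$ is real by (R2) for $F$. These points are Zariski dense, so $A$ is real. Finally, $\nabla^2g(\zeta)$ is nonsingular, so $A$ is invertible. ∎

## E Proofs of the Main Theorems

### E.1 Proof of Theorem 1(b)

**Step 1: Remove the noise.** The latent densities have moments of all orders. By (R1), for every real vector $\theta$,

$$\log\mathbb E\,e^{\tau\theta\cdot G(x)}=o(\tau^2).$$

Hence $\tau^{-2}\log\mathbb E\,e^{\tau\theta\cdot y}\to\frac12\theta^\top\Lambda\theta$, and the noise covariances agree. Dividing characteristic functions shows that $G(x)$ and $F(z)$ have the same law.

**Step 2: Find a common arc.** Fix $m\ge2$. Apply Lemma 2 to $g_t$ and $f_t=F_1+tF_m$, with the latent densities $P$ and $Q$ as amplitudes. Both series are bounded, and neither tends to zero. Hence $D=D'$. For almost every $t$, the two functions also have the same set of critical values at real points.

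By (R2), $G_1$ has a nondegenerate real critical point. It continues to a branch $x(t)$ for small $t$. The nondegenerate real critical points of the functions $f_t$ lie on countably many analytic branches. One of these has the same critical value as $x(t)$ for a set of $t$ of positive measure, and hence on an interval.

Proposition 2 now gives two distinct probes $g$ for this $m$, each satisfying $g=f\circ A_g$. Here $f$ is the corresponding probe of $F$.

**Step 3: The affine maps coincide.** Fix one of these probes $g$, and write $A=A_g$. Let $g'$ be any other, for any $m$. Equality of laws gives

$$\mathbb E\,e^{i\tau g(x)}=\mathbb E\,e^{i\tau f(z)},\qquad\mathbb E\big[g'(x)e^{i\tau g(x)}\big]=\mathbb E\big[f'(z)e^{i\tau f(z)}\big].$$

Compare coefficients in (4). For every real critical point $\zeta$ of $g$,

$$P(\zeta)=|\det A|\,Q(A\zeta),\qquad g'(\zeta)=f'(A\zeta)=g'(A_{g'}^{-1}A\zeta).$$

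Condition (R5), with $W=W'=0$, forces $A_{g'}=A$. The chosen probes span $G_1,\dots,G_M$, so $F\circ A=G$.

If both densities are standard Gaussian, the first identity says that $|A\zeta|^2-|\zeta|^2$ is constant on a Zariski dense set. It is then constant everywhere, so $A$ is linear and orthogonal. ∎

### E.2 Proof of Theorem 2

Almost sure regularity was proved in App. B.3. Remove the noise as in App. E.1. Each $B_vx$ is standard Gaussian, so Theorem 1 gives $D'_v=D_v$ and $F^v\circ O_v=G^v$ with $O_v$ orthogonal. Replacing $B'_v$ by $O_v^\top B'_v$, we may assume $F^v=G^v$.

Take probes $g$ and $g'$ from distinct views $u$ and $v$. Put $T=B_vB_u^\top$. Given $B_ux=\xi$, the vector $B_vx$ has law $\mathcal N(T\xi,I-TT^\top)$. Thus

$$
\mathbb E\big[g'(B_vx)e^{i\tau g(B_ux)}\big]=\int e^{i\tau g(\xi)}\Big[\int g'\,d\mathcal N(T\xi,I-TT^\top)\Big]\,d\mathcal N(0,I)(\xi).
$$

The amplitude is a Schwartz function, by (R1). The same identity holds in the second model with $T'=B'_vB_u'^\top$. By Lemma 2, the two inner integrals agree at every real critical point of $g$. Since $g$ and $g'$ are unrelated, $T=T'$.

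Stack the $B_v$ into a matrix $B$, and the $B'_v$ into $B'$. We have shown that $BB^\top=B'B'^\top$. Both matrices have full column rank, so $D=D'$ and $B=B'O$ for an orthogonal $O$. This gives $F\circ O=G$ and the statement about row spaces. ∎

### E.3 Proof of Theorem 3

We follow Doob [25]. Let $\vartheta$ consist of the hyperparameters and the decoder, and let $\mu_\vartheta$ be the data law. Given $\mu_\vartheta$, draw a conditionally independent copy $\vartheta'$. Both have law $\Pi$, so both decoders are almost surely regular. They also have the same data law. By Theorem 2 they have the same orbit

$$[\vartheta]=\big(D,\{G\circ O:O\in O(D)\},\Lambda\big).$$

Under locally uniform convergence of decoders, the orbits form a Polish space, because $O(D)$ is compact. Thus $[\vartheta]$ is almost surely a measurable function of $\mu_\vartheta$. By the law of large numbers, it is a measurable function of $(y_n)_{n\ge1}$. Martingale convergence, applied to a countable base of the orbit space, proves the first assertion.

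For the second, conditional independence gives

$$\mathbb E[\varphi\mid\vartheta,y_1,y_2,\dots]=\mathbb E[\varphi\mid\vartheta,y_1,\dots,y_n].$$

The Gram matrix and the latent law are orthogonally invariant, so the right side depends on $\vartheta$ only through $[\vartheta]$. It is therefore measurable with respect to the observations, and equals $\mathbb E[\varphi\mid y_1,y_2,\dots]$. Martingale convergence completes the proof. ∎

## F Limitation

The argument uses deconvolution and analytic continuation. It gives no rate, and the required sample sizes may be very large. It concerns the exact GP and its exact posterior, so it does not cover the finite-feature variational approximation of [4]. Both decoders being compared must be regular, which holds almost surely for prior and posterior draws but not for arbitrary functions. Theorem 1 does not claim to identify a general latent density. Views with a single output, and non-analytic kernels such as the Matérn family, are not treated.
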